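\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
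\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dc}{dc}

\title{\huge The Computational Price of\\Feel-Good Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulative feel-good Thompson sampling (FGTS) draws a model before it sees the context and then acts greedily. In $d$-dimensional logistic contextual bandits with $K$ actions and parameter norm $S$, its regret over $T$ rounds is $O(\sqrt{KdT\log(2ST)})$. We determine what remains of this guarantee when the draw must be made in polynomial time. The draw may be any vector in $\RR^d$, computed from the past in any way, so we assume no prior, likelihood or notion of sampling accuracy. Unless $\NP=\RP$, for every fixed $K\ge2$ such an algorithm can guarantee regret $\tilde O(\poly(d)S^\alpha T^\beta)$ if and only if $\beta\ge2/3$ and $\alpha\ge(K-2)(1-\beta)$. Thus the $\sqrt T$ rate is lost already with two actions, and the dependence on the number of actions becomes exponential. The optimal exponents are attained, with high probability, by a sampler that has no feel-good term. We also show that polynomially many evaluations of the current-step feel-good term and its gradient cannot give regret $\poly(d,K,S)T^\beta$ for any $\beta<1$. Finally, we exhibit a linear class on which current-step FGTS can be run in polynomial time and cumulative FGTS cannot.
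\end{abstract}

\section{Introduction}

Thompson sampling (TS) separates learning from acting. The learner draws a model from the data collected so far, and then takes whichever action that model prefers in the context that arrives. Vanilla TS can have poor frequentist regret. Feel-good Thompson sampling (FGTS) repairs this without giving up the separation: it reweights the posterior toward models that predict large optimal values on past contexts \citep{zhang2022feel}. Its regret is of order $\sqrt{KT\log|\cF|}$ for any finite realizable class $\cF$ and $K$ actions. \citet{li2026high} recently proved high-probability bounds for this cumulative variant, and for a current-step variant in which the reweighting uses the present context instead.

These guarantees assume that the posterior can be sampled. The feel-good term is a maximum over actions, and it destroys log-concavity even when the vanilla posterior is easy to sample. Experiments therefore rely on Langevin dynamics or similar heuristics. One might hope that exact sampling is unnecessary, and that a cruder sampler or a tractable substitute for the feel-good term would explore equally well. We therefore ask:
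\begin{center}
\emph{What is the best regret of an algorithm that draws a model in polynomial time\\and then acts greedily?}
\end{center}

Proving that one posterior is hard to sample would not answer this question, because a sampler far from that posterior could still have low regret. It is also not enough to confine the draws to the parameter set, since the standard efficient form of TS inflates the posterior and leaves that set \citep{agrawal2013thompson,abeille2017linear}. A lower bound has to handle every vector that an efficient algorithm might output.

We answer the question for logistic contextual bandits, where estimation and action selection are both computationally easy. Let $d$ be the dimension and $S$ the norm bound on the parameter. Assuming $\NP\ne\RP$, we prove that for every fixed $K\ge2$ the bound
\begin{align*}
\Regret(T)=\tilde O\big(\poly(d)\,S^{(K-2)/3}\,T^{2/3}\big)
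\end{align*}
is attainable in polynomial time by drawing a model before the context arrives, and that it is optimal for such algorithms in the following sense. Every attainable bound of the form $\poly(d)S^\alpha T^\beta$ follows, up to logarithms, from this one and the trivial bound $T$. In comparison, cumulative FGTS attains $\tilde O(\sqrt{KdT})$.

The lower bound uses actions whose true logits lie far out on the flat part of the link. Such an action is costly and reveals almost nothing. We arrange that an implausible draw selects these actions, while a plausible draw explores only if it encodes a large independent set of a given graph. For the upper bound, we occasionally draw from an inflated Gaussian approximation of the vanilla posterior. A volume argument shows that, with probability of order $S^{-(K-2)}$, such a draw selects an action that exposes the pessimism of the posterior. The exponent $K-2$ has the same origin in both proofs: $K-1$ linear inequalities can confine a point in at most $K-2$ directions.

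\section{Related Work}

\paragraph{Feel-good Thompson sampling and its implementation.}
The feel-good term and the decoupling coefficient are due to \citet{zhang2022feel}. \citet{dann2021provably} and \citet{agarwal2022model} carried the idea to reinforcement learning. \citet{huix2023tight} and \citet{ishfaq2024more} analyze Markov chain implementations in linear models. They bound the regret in terms of the sampling error and control that error under regularity conditions on the posterior. Our lower bounds make no reference to sampling error. Our upper bound applies Markov's inequality to a posterior normalizer, as \citet{li2026high} do, in the form that is classical for tempered likelihoods \citep{zhang2006entropy}.

\paragraph{Randomized exploration in linear and logistic bandits.}
For linear rewards, inflated TS is efficient and has regret $\tilde O(d^{3/2}\sqrt T)$ \citep{agrawal2013thompson,abeille2017linear}; see also \citet{hamidi2020frequentist} and \citet{gopalan2026efficient}. The corresponding bounds for generalized linear models involve the inverse of the smallest slope of the link \citep{abeille2017linear,kveton2020randomized}, which is exponential in $S$ for logistic rewards. Later work moves this dependence out of the leading term \citep{faury2022jointly,perneczky2026variance}. Neither the Bayesian problem nor the unrestricted frequentist problem needs it. Vanilla TS has Bayesian regret $\tilde O(\sqrt{KdT})$ \citep{neu2022lifting}. Combining improper logistic regression \citep{foster2018logistic} with explicit randomization over actions \citep{foster2021efficient} gives the same frequentist rate in polynomial time. The barrier we identify therefore belongs to the sample-then-act design.

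\paragraph{Computational barriers to exploration.}
Particular optimistic algorithms are known to be NP-hard to run \citep{dani2008stochastic,dann2018oracle}. The closest earlier result is due to \citet{foster2025good}. For KL-regularized alignment with linear softmax policies, they show under the randomized exponential time hypothesis that exploring only with policies from a prescribed parameter set cannot be both sample efficient and computationally efficient. Encoding a conjunction in each context, and amplifying the gap by repetition, are ideas that we take from their work. The linear part of Theorem~\ref{thm:oracle} should be viewed as an adaptation of it. The new elements here are lower bounds for unconstrained parameters, the $T^{2/3}$ barrier, and the matching upper bound. Perturbed linear policies also lead to an exponential dependence on the number of actions in the upper bound of \citet{golowich2024linear} for a different problem.

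\section{Preliminaries}

\subsection{Logistic Contextual Bandits}

A context $x$ is a list of $K$ vectors $\bphi(x,1),\ldots,\bphi(x,K)$ in the Euclidean unit ball of $\RR^d$. For $\btheta\in\RR^d$, define
\begin{align*}
f_{\btheta}(x,a)=\sigma(\langle\btheta,\bphi(x,a)\rangle),\qquad \sigma(z)=\frac1{1+e^{-z}}.
\end{align*}
The \emph{greedy action} $a_{\btheta}(x)$ is the smallest $a\in[K]$ maximizing $\langle\btheta,\bphi(x,a)\rangle$. The true parameter satisfies $\|\btheta_*\|_2\le S$ for a known $S\ge1$, and we write $f_*=f_{\btheta_*}$.

There are $T\ge3$ rounds. In round $t$ the environment chooses a context $x_t$, which may depend on earlier rounds. The learner plays $a_t\in[K]$ and receives a Bernoulli reward $r_t$ with mean $f_*(x_t,a_t)$. With $a_t^*=a_{\btheta_*}(x_t)$, the regret is
\begin{align*}
\Regret(T)=\sum_{t=1}^T\big[f_*(x_t,a_t^*)-f_*(x_t,a_t)\big].
\end{align*}
We write $\cF_t$ for the history through round $t$. The notation $\tilde O$ hides powers of $\log(2dST)$.

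\subsection{Feel-Good Thompson Sampling and Context-Blind Samplers}

Following \citet{li2026high}, we call the cumulative posterior Type A and the current-step posterior Type B:
\begin{align*}
p_t^A(\btheta)&\propto p_0(\btheta)\exp\Big(-\eta\sum_{s<t}(r_s-f_{\btheta}(x_s,a_s))^2+\lambda\sum_{s<t}\max_af_{\btheta}(x_s,a)\Big),\\
p_t^B(\btheta)&\propto p_0(\btheta)\exp\Big(-\eta\sum_{s<t}(r_s-f_{\btheta}(x_s,a_s))^2+\lambda\max_af_{\btheta}(x_t,a)\Big).
\end{align*}
Suppose that the decoupling coefficient is at most $\dc$, and that the prior gives mass at least $e^{-D}$ to the functions uniformly within $1/T$ of $f_*$, where $\dc,D\ge1$. \citet{li2026high} show that suitably tuned Type A then has regret $O(\sqrt{\dc\cdot DT}+\sqrt{\dc\cdot T}\log(3/\delta))$ with probability $1-\delta$. With $K$ actions one can take $\dc=K$ \citep{zhang2022feel}. For the uniform prior on the ball $B(0,S)$ one can take $D=d\log(2ST)$. Hence Type A satisfies
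\begin{align}
\EE[\Regret(T)]=O\big(\sqrt{KdT\log(2ST)}\big).\label{eq:benchmark}
\end{align}
The Type-A draw does not depend on $x_t$. This is the only feature of it that we retain.

\begin{definition}
A \emph{context-blind sampler} is a randomized algorithm that, in each round $t$, outputs a vector $\btheta_t\in\RR^d$ before seeing $x_t$ and then plays $a_t=a_{\btheta_t}(x_t)$. It may use $d,K,S,T$ and all earlier contexts, actions and rewards. The environment does not see $\btheta_t$ when choosing $x_t$. A learner is \emph{efficient} if its total running time is polynomial in $d,K,S,T$ and the bit length of the contexts.
\end{definition}

The definition covers Type A with any prior, likelihood and approximate sampler. It also covers vanilla and inflated TS, perturbed-history exploration \citep{kveton2020randomized}, and Langevin TS \citep{xu2022langevin}.

\section{Main Results}

\subsection{A Lower Bound for Cumulative Exploration}

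\begin{theorem}\label{thm:lower}
Fix $K\ge2$ and constants $c,\alpha\ge0$ and $\beta\in[0,1]$. Suppose that an efficient context-blind sampler satisfies
\begin{align*}
\EE[\Regret(T)]=O(d^cS^\alpha T^\beta)
\end{align*}
on all logistic contextual bandits with $K$ actions and i.i.d.\ contexts. If $\beta<2/3$ or $\alpha<(K-2)(1-\beta)$, then $\NP=\RP$. This holds even if the sampler is given a polynomial-time procedure for sampling contexts.
\end{theorem}

\paragraph{Implications for FGTS.}
Assume $\NP\ne\RP$. With two actions, no efficient context-blind replacement for the Type-A posterior has regret $\poly(d,S)T^{0.66}$, although the exact algorithm satisfies \eqref{eq:benchmark}. Taking $K>2+\alpha/(1-\beta)$ shows that none has regret $\poly(d,K,S)T^\beta$ for any $\beta<1$. The bounds with leading term $\sqrt T$ for efficient samplers of this kind must therefore contain a term that is superpolynomial in $d$ and $S$.

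\paragraph{Implications for reinforcement learning.}
A contextual bandit with i.i.d.\ contexts is a two-step episodic MDP whose fixed initial state leads to a random context. An algorithm that draws a reward parameter at the start of each episode and follows its optimal policy is a context-blind sampler, whatever exploration term it attaches to the initial state. So in reinforcement learning with logistic rewards, Theorem~\ref{thm:lower} applies to both forms of feel-good exploration \citep{dann2021provably,agarwal2022model}, even when the transitions are known.

\subsection{A Matching Sampler}

Let $L_t(\btheta)$ be the negative log-likelihood of the first $t-1$ rewards under $f_{\btheta}$. It is convex and $T$-Lipschitz. Let $\bar\btheta_t$ and $\bSigma_t$ be the mean and covariance of the log-concave density
\begin{align*}
p_t(\btheta)\propto\mathbf 1\{\|\btheta\|_2\le S\}\exp(-L_t(\btheta)/2).
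\end{align*}
Our sampler draws from the mixture
\begin{align}
\btheta_t\sim(1-\varepsilon)\,p_t+\varepsilon\,\cN(\bar\btheta_t,\rho^2\bSigma_t).\label{eq:sampler}
\end{align}

\begin{theorem}\label{thm:upper}
For $K\ge2$ and $\delta\in(0,1)$, set
\begin{align*}
A=d\log(ST)+1+\log(3/\delta),\quad\rho=A+2d+5,\quad\varepsilon=\min\Big\{1,\big(A(S\rho)^{K-2}/T\big)^{1/3}\Big\}.
\end{align*}
The sampler \eqref{eq:sampler} has an implementation running in time $\poly(d,K,S,T,1/\delta)$ that satisfies, for adaptively chosen contexts and with probability at least $1-\delta$,
\begin{align*}
\Regret(T)\le C_K\,A^{(K-1)/3}\,S^{(K-2)/3}\,T^{2/3},
\end{align*}
where $C_K$ depends only on $K$.
\end{theorem}

\begin{corollary}\label{cor:exact}
Assume $\NP\ne\RP$, and fix $K\ge2$, $\alpha\ge0$ and $\beta\in[0,1]$. There is an efficient context-blind sampler with expected regret $\tilde O(\poly(d)S^\alpha T^\beta)$ if and only if
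\begin{align*}
\beta\ge2/3\qquad\text{and}\qquad\alpha\ge(K-2)(1-\beta).
\end{align*}
\end{corollary}

\begin{proof}
For sufficiency, take $\delta=1/T$ in Theorem~\ref{thm:upper}. Then take the geometric mean of the resulting bound and the trivial bound $T$, with weight $3(1-\beta)$ on the former. Necessity follows from Theorem~\ref{thm:lower}, since its strict inequalities leave room to absorb logarithmic factors.
\end{proof}

\paragraph{Implications for algorithm design.}
The sampler \eqref{eq:sampler} never looks at an action that was not played. The cumulative feel-good term does, and this is what allows the exponents $(\alpha,\beta)=(0,1/2)$. Corollary~\ref{cor:exact} says that an efficient context-blind sampler cannot use this information to improve either exponent.

\subsection{Current-Step Exploration}

A general-purpose sampler for $p_t^B$ uses the current context to evaluate $\max_af_{\btheta}(x_t,a)$ and its gradient. The following model captures this access.

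\begin{definition}
In round $t$, a \emph{greedy-oracle learner} adaptively submits vectors $\btheta$. For each one it receives the action $a_{\btheta}(x_t)$ and the feature vector of that action. After its last query it sees $x_t$ in full, and it must play one of the returned actions.
\end{definition}

This includes context-blind samplers, Type B implemented by Langevin dynamics, Metropolis steps or importance resampling, and the most optimistic of many posterior draws. We also consider linear rewards $f_{\btheta}(x,a)=\langle\btheta,\bphi(x,a)\rangle$ with the parameter set
\begin{align*}
\Theta_d=\{(\theta_0,\ldots,\theta_{d-1}):0\le\theta_v\le\theta_0\le1/d\text{ for }1\le v<d\}\subset B(0,1).
\end{align*}

\begin{theorem}\label{thm:oracle}
Fix $c\ge0$ and $\beta<1$. Unless $\NP=\RP$, no efficient greedy-oracle learner has expected regret $O((dS)^cT^\beta)$ under i.i.d.\ contexts in either of the following settings:
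\begin{itemize}
\item[(a)] logistic rewards, $K=2d$ actions, and arbitrary queries in $\RR^d$;
\item[(b)] noiseless linear rewards with $\btheta_*\in\Theta_d$ and $S=1$, two actions, and queries in $\Theta_d$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:B}
For linear rewards with $|r_t|\le2$ and the uniform prior on $\Theta_d$, the posterior $p_t^B$ can be sampled within total variation distance $\zeta$ in time $\poly(d,K,T,\eta,\lambda,1/\zeta)$.
\end{proposition}

\paragraph{Implications for linear bandits.}
The uniform prior on $\Theta_d$ gives mass at least $(h/2)^d$ to $B(\btheta_*,h)$ for $h\le1$, by convexity. So both variants have regret $\tilde O(d\sqrt T)$ on this class \citep{li2026high}. Type B achieves it in polynomial time, while no efficient context-blind sampler supported on $\Theta_d$ achieves even $\poly(d)T^{0.99}$. The sampler in Proposition~\ref{prop:B} escapes Theorem~\ref{thm:oracle} by treating each current action separately. Some restriction on the queries is necessary in part (b), because inflated linear TS is efficient.

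\section{Highlights of Proof}

\subsection{Lower bound: making implausible draws expensive}

Given a graph, a plausible parameter is close to the indicator of a vertex set, and $\btheta_*$ indicates a large independent set. There are three kinds of action. A \emph{safe} action has feature vector zero. A \emph{probe} is attached to a random tuple of vertices, and it beats the safe action by a margin of order $\Delta$ when the tuple lies in the independent set. A \emph{trap} has a very negative true logit, so its reward is almost always zero.

Only probes are informative. A plausible draw selects a probe with noticeable probability only if it encodes a large independent set. An efficient sampler must therefore explore with implausible draws. We include contexts in which these draws select traps, and the sampler cannot avoid them because it commits before seeing the context. Ignoring factors polynomial in $d$, each probe then costs constant regret, and $\Delta^{-2}$ probes are needed to learn anything. The regret is at least $\min\{\Delta^{-2},\Delta T\}$, which is $T^{2/3}$ at $\Delta=T^{-1/3}$.

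With $K>2$ actions we place $K-2$ further traps next to each probe. The probe is then greedy only when $K-2$ independent random linear functions of the draw are all close to zero. The norm bound permits coefficients with about $S$ distinct values. An implausible draw therefore selects the probe with probability at most about $S^{-(K-2)}$, and the regret is nearly linear up to that many rounds.

\subsection{Upper bound: finding a witness to pessimism}

Suppress the context. The regret of a posterior draw $\btheta\sim p_t$ is
\begin{align}
\EE\big[f_{\btheta}(a_{\btheta})-f_*(a_{\btheta})\big]+\Big(f_*(a^*)-\EE\max_af_{\btheta}(a)\Big).\label{eq:split}
\end{align}
Decoupling controls the first term. The second is the pessimism that the feel-good term is designed to cancel. We control it with the Gaussian component of \eqref{eq:sampler} instead.

That component need not select $a^*$ often, since the region where $a^*$ is greedy can be arbitrarily thin. Consider instead any action that is greedy at a slightly optimistic point within about $1/S$ posterior standard deviations of $\btheta_*$. At this distance all logits move by less than one, so the slope of the link changes by a bounded factor. Together with the anti-concentration of log-concave laws, this shows that the posterior's prediction error on that action is at least a constant multiple of its pessimism.

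Greedy actions depend only on a projection of dimension at most $K-1$, which suggests a probability of order $S^{-(K-1)}$ for such a witness. When the dimension equals $K-1$, every greedy region is unbounded. Translating along an unbounded direction gains a factor $S$ and gives the optimal exponent.

\section{Conclusion}

In logistic contextual bandits, the advantage of cumulative feel-good exploration over occasional inflation cannot be realized in polynomial time unless $\NP=\RP$. We found the exact set of exponents that efficient context-blind samplers can guarantee. Access to the current context through a greedy oracle does not restore polynomial guarantees when the number of actions grows.

Corollary~\ref{cor:exact} concerns bounds of the form $\poly(d)S^\alpha T^\beta$ that hold for all $d,S,T$. It does not give the optimal regret at each individual pair $(S,T)$, or the optimal power of $d$. The lower bounds also use greedy action selection in an essential way. It would be interesting to find the corresponding exponents for softmax action selection.

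\appendix

\section{Proof of Main Results}\label{app:main}

Both lower bounds use the following notation. Fix an integer $k\ge2$ and let $\xi=1/(2k)$. Let $G$ be a graph on $[n]$ with $n\ge2$. Put $d=n+1$ and write $\btheta=(\theta_0,\ldots,\theta_n)$. Let $\cL$ be the set of $2n$ linear forms $\theta_v$ and $\theta_0-\theta_v$, for $v\in[n]$. For a vertex $v$ and a tuple $\bv\in[n]^k$, define the subsets
\begin{align*}
\cL(v)=\{\theta_0-\theta_v\}\cup\{\theta_u:u\text{ adjacent to }v\},\qquad\cL(\bv)=\bigcup_{i=1}^k\cL(v_i).
\end{align*}
Every vector defines a vertex set
\begin{align*}
I(\btheta)=\{v:\ell(\btheta)<\theta_0/2\text{ for all }\ell\in\cL(v)\}.
\end{align*}
This set is independent. Indeed, if it contained adjacent vertices $u,v$, we would have both $\theta_0-\theta_v<\theta_0/2$ and $\theta_v<\theta_0/2$. By definition,
\begin{align}
\bv\notin I(\btheta)^k\quad\Longrightarrow\quad\ell(\btheta)\ge\theta_0/2\text{ for some }\ell\in\cL(\bv).\label{eq:violated}
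\end{align}
Call $\btheta$ \emph{revealing} if $|I(\btheta)|>n^\xi$. For uniform $\bv$ and non-revealing $\btheta$,
\begin{align}
\PP\big(\bv\in I(\btheta)^k\big)\le\nu:=n^{1/2-k}.\label{eq:nu}
\end{align}

Each reduction simulates the learner and accepts $G$ if the learner ever produces a revealing vector. It never accepts a graph whose independence number is at most $n^\xi$. By Lemma~\ref{lem:is}, it suffices to prove acceptance with probability at least $1/4$ when $n$ is large and $G$ has an independent set $I$ of size at least $n^{1-\xi}$. Fix such an $I$, and let $\btheta^I=(1,\mathbf 1_I)$. Every form in $\cL$ equals $0$ or $1$ at $\btheta^I$. If $\bv\in I^k$, all forms in $\cL(\bv)$ vanish there. This event has probability
\begin{align*}
\mu:=(|I|/n)^k\ge n^{-1/2}.
\end{align*}

We specify an action by its \emph{score}, a linear form in $\btheta$. If all scores have coefficient vectors of norm at most $F$, we use these vectors divided by $F$ as features. In the logistic model we take $\btheta_*=F\btheta^I$ and $S=nF$. The true logit of an action is then its score at $\btheta^I$. The contexts will depend on $G$ but not on $I$, so the reduction can generate them and can give the learner a procedure for doing so.

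Finally, set $\Lambda=\lceil\log_2(200T)\rceil$ and $q=2^{1-\Lambda}\le1/(100T)$. We use the elementary inequalities
\begin{align}
|\sigma(z)-\tfrac12|\le\tfrac12\min\{1,|z|\},\qquad\sigma(z)\ge\tfrac12+\tfrac z5\ \text{ for }z\in[0,1],\qquad\sigma(1-\Lambda)\le q.\label{eq:link}
\end{align}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $W\ge1$ be an integer, let $\Delta\in(0,1]$, and put $M=2nKW$. In every context, action $1$ is the safe action, with score zero. Each context is a guard or a test with equal probability.
\begin{itemize}
\item \textbf{Guard.} Draw $\ell$ uniformly from $\cL$. Action $2$ is a trap with score $-\Lambda(\theta_0+4M\ell)$. Any remaining actions have score zero, so they are never selected.
\item \textbf{Test.} Draw $\bv$ uniformly from $[n]^k$. For $i\in[K-2]$ and $\ell\in\cL(\bv)$, draw independent uniform weights $w_{i,\ell}\in[W]$, and let $Y_i=\sum_{\ell\in\cL(\bv)}w_{i,\ell}\,\ell$. Put $Y=\sum_iY_i$ if $K\ge3$, and $Y=\sum_{\ell\in\cL(\bv)}\ell$ if $K=2$. Action $2$ is the probe and action $2+i$ is a trap. Their scores are, respectively,
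\begin{align*}
\Delta(\theta_0-4KY)\qquad\text{and}\qquad\Delta(\theta_0-4KY)-\Lambda(\theta_0+4KY_i).
\end{align*}
\end{itemize}
In all cases $Y$ combines the forms in $\cL(\bv)$ with weights that are at least $1$ and sum to at most $M$. Each form has norm at most $2$. We can therefore take $F=18\Lambda KM$, which gives
\begin{align}
S=36\Lambda K^2n^2W.\label{eq:S}
\end{align}
At $\btheta^I$, every trap has score at most $1-\Lambda$, and hence mean reward at most $q$. The score of the probe at $\btheta^I$ is at most $4KM\Delta$ in absolute value, and it equals $\Delta$ when $\bv\in I^k$.

The following lemma says that probes must be paid for with traps.

\begin{lemma}\label{lem:gadget}
For every non-revealing $\btheta\in\RR^d$ and a random context $x$ as above,
\begin{align*}
\PP\big(a_{\btheta}(x)\text{ is a probe}\big)\le\nu+2nW^{-(K-2)}\,\PP\big(a_{\btheta}(x)\text{ is a trap}\big).
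\end{align*}
\end{lemma}

The reduction does not know $I$, so it runs the sampler with simulated rewards. These are Bernoulli with mean $q$ for traps and mean $1/2$ for all other actions. Let $\PP_0$ be the law of this simulation and $\PP_I$ the law of the true interaction. Let $\tau$ be the first round in which $\btheta_t$ is revealing, with $\tau=\infty$ if there is none.

\begin{lemma}\label{lem:simulate}
Suppose that $\EE_I[\Regret(T)]\le R$, and put $N=T\nu+8nW^{-(K-2)}R$. If
\begin{align}
8+4N+20R/\Delta\le\mu T/2\qquad\text{and}\qquad N\min\{1,(4KM\Delta)^2\}\le1/10,\label{eq:conditions}
\end{align}
then $\PP_0(\tau\le T)\ge1/4$.
\end{lemma}

We take $T=n^j$ and $k=j+1$, where $j$ is a constant depending only on $K,c,\alpha,\beta$. Then $T\nu=n^{-1/2}$, $\mu T\ge Tn^{-1/2}$ and $\Lambda=O(\log n)$. The estimates below hold for all sufficiently large $n$.

\emph{Case 1: $\beta<2/3$.} Let $j$ be a multiple of $3$, and take $W=1$ and $\Delta=T^{-1/3}$. By \eqref{eq:S}, $S\le n^3$. The expected regret is therefore $O(n^{c+3\alpha}T^\beta)$. For $j$ large enough, this is at most $R=T^{2/3}n^{-4}$. Then $N=n^{-1/2}+8T^{2/3}n^{-3}$, so
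\begin{align*}
8+4N+20R/\Delta&=O(T^{2/3}+Tn^{-4})=o(\mu T),\\
N(4KM\Delta)^2&=64K^4\big(n^{3/2}T^{-2/3}+8/n\big)=o(1).
\end{align*}

\emph{Case 2: $\alpha<(K-2)(1-\beta)$.} Here $K\ge3$. Let $j$ be a multiple of $K-2$, and take $W=T^{1/(K-2)}$ and $\Delta=1$. By \eqref{eq:S}, $S\le n^3T^{1/(K-2)}$. The expected regret is therefore $O(n^{c+3\alpha}T^{\beta+\alpha/(K-2)})$. The exponent of $T$ is less than one, so for $j$ large enough this is at most $R=Tn^{-2}$. Then $N=n^{-1/2}+8/n=o(1)$ and $8+4N+20R=o(\mu T)$.

In both cases \eqref{eq:conditions} holds. Moreover, $d,S,T$ and the bit length of the contexts are polynomial in $n$. The simulation thus takes polynomial time and accepts with probability at least $1/4$. Hence $\NP=\RP$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $A\ge d+2$, we have $\rho\le4A$. It therefore suffices to bound the regret by $\varepsilon T$ times a constant depending on $K$. This is trivial if $\varepsilon=1$, so assume $\varepsilon<1$. We first analyze exact draws from \eqref{eq:sampler}.

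Let $\pi_t$ be the law of $a_t$ given $\cF_{t-1}$ and $x_t$. Define
\begin{align*}
e_t(a)=\EE_{\btheta\sim p_t}\big(f_{\btheta}(x_t,a)-f_*(x_t,a)\big)^2,\qquad\bar e_t=\sum_a\pi_t(a)e_t(a).
\end{align*}
One exponential estimate controls both these errors and the posterior density at $\btheta_*$.

\begin{lemma}\label{lem:normalizer}
With probability at least $1-\delta/3$, we have $\sum_{t=1}^T\bar e_t\le2A$, and $p_t(\btheta_*)\ge e^{-A}\sup p_t$ for every $t\in[T]$.
\end{lemma}

Log-concavity converts the second conclusion into a distance bound.

\begin{lemma}\label{lem:distance}
If $p_t(\btheta_*)\ge e^{-A}\sup p_t$, then $\|\bSigma_t^{-1/2}(\btheta_*-\bar\btheta_t)\|_2\le\rho$.
\end{lemma}

The main step is the existence of a witness action.

\begin{lemma}\label{lem:witness}
Suppose that $\|\bSigma_t^{-1/2}(\btheta_*-\bar\btheta_t)\|_2\le\rho$. For every context $x_t$ there is an action $a^\circ$ such that
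\begin{align*}
f_*(x_t,a_t^*)-f_*(x_t,a^\circ)&\le2\sqrt{e_t(a^\circ)},\\
\PP_{\btheta\sim\cN(\bar\btheta_t,\rho^2\bSigma_t)}\big(a_{\btheta}(x_t)=a^\circ\big)&\ge\omega:=c_K(S\rho)^{-(K-2)},
\end{align*}
where $c_K>0$ depends only on $K$.
\end{lemma}

Work on the event of Lemma~\ref{lem:normalizer}, and consider the two terms of \eqref{eq:split} in round $t$. Let $\pi_t^0$ be the law of $a_{\btheta}(x_t)$ under $\btheta\sim p_t$, so that $\pi_t\ge(1-\varepsilon)\pi_t^0$. Two applications of Cauchy--Schwarz give
\begin{align*}
(1-\varepsilon)\,\EE\big[f_{\btheta}(x_t,a_{\btheta})-f_*(x_t,a_{\btheta})\big]\le(1-\varepsilon)\sum_a\sqrt{\pi_t^0(a)e_t(a)}\le\sqrt{K\bar e_t}.
\end{align*}
By Lemmas~\ref{lem:distance} and~\ref{lem:witness}, $\pi_t(a^\circ)\ge\varepsilon\omega$, and
\begin{align*}
f_*(x_t,a_t^*)-\EE\max_af_{\btheta}(x_t,a)\le f_*(x_t,a_t^*)-\EE f_{\btheta}(x_t,a^\circ)\le3\sqrt{e_t(a^\circ)}\le3\sqrt{\frac{\bar e_t}{\varepsilon\omega}}.
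\end{align*}
The Gaussian component contributes at most $\varepsilon$ to the conditional expected regret. Sum over $t$, and apply Cauchy--Schwarz and the Azuma--Hoeffding inequality. With probability at least $1-2\delta/3$,
\begin{align*}
\Regret(T)\le\varepsilon T+\sqrt{2KAT}+3\sqrt{\frac{2AT}{\varepsilon\omega}}+\sqrt{\frac T2\log(3/\delta)}.
\end{align*}
Since $A(S\rho)^{K-2}=\varepsilon^3T$ and $\log(3/\delta)\le A$, the right side is at most $(2+\sqrt{2K}+3\sqrt{2/c_K})\varepsilon T$.

It remains to implement the draws. Lemma~\ref{lem:sampling} provides approximate samples from $p_t$. In coordinates where $p_t$ is isotropic, Lemma~\ref{lem:logconcave} bounds the fourth moments of its coordinates by an absolute constant. By Chebyshev's inequality, $\poly(d,1/\zeta)$ samples estimate the mean and covariance in these coordinates with probability $1-\zeta$, to error $\zeta$ in Euclidean and Frobenius norm. By Pinsker's inequality, the Gaussian built from the estimates is then within total variation $O(\zeta)$ of $\cN(\bar\btheta_t,\rho^2\bSigma_t)$. So each draw can be generated within total variation $\delta/(3T)$ in polynomial time. Coupling the implementation with the exact sampler adds $\delta/3$ to the failure probability.
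\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Each context is determined by a uniform tuple $\bv\in[n]^k$. Let $Y=\sum_{\ell\in\cL(\bv)}\ell$. Action $1$ is safe, with score zero, and action $2$ is a probe with score $\theta_0-8Y$.

In setting (a) we add a trap with score $-\Lambda(\theta_0+30n\ell)$ for every $\ell\in\cL$. This gives $2d$ actions and $S=61\Lambda n^2$. In setting (b) there are no traps, and we take $F=33n$ and $\btheta_*=\btheta^I/d\in\Theta_d$. In both settings, the probe is the only action that depends on $\bv$. When $\bv\in I^k$, its mean exceeds that of every other action by at least $\gamma=1/(33nd)$.

We claim that the probe is greedy at an allowed query $\btheta$ only if $\bv\in I(\btheta)^k$. Suppose that it is greedy and $\bv\notin I(\btheta)^k$. Let $m=\max\{0,-\min_{\ell\in\cL}\ell(\btheta)\}$. Since $\theta_0$ is a sum of two forms, $\theta_0\ge-2m$. By \eqref{eq:violated}, $Y(\btheta)\ge\theta_0/2-2nm$. The probe beats the safe action, so
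\begin{align*}
0<\theta_0-8Y(\btheta)\le-3\theta_0+16nm\le22nm.
\end{align*}
Thus $m>0$, which is impossible in setting (b). The same display gives $\theta_0<6nm$. In setting (a), the trap of a form with value $-m$ then has score at least $24nm$, which exceeds that of the probe. This proves the claim.

Take $T=n^j$, so that $S\le n^3$ for large $n$. Choose the constant $j$ so that the expected regret is at most $R=Tn^{-4}$ for large $n$. The running time of the learner, and hence its number of queries, is at most $n^J$ for an integer $J$ that does not depend on $k$. Set $k=J+1$.

The reduction runs the learner for at most $n^J$ steps. It answers each query as if the probe were absent. It gives reward zero for traps, and the true reward distribution for the safe action, which does not depend on $I$. In this simulation the queries of round $t$ are independent of the tuple $\bv_t$. Let $H$ be the event that $\bv_t\in I(\btheta)^k$ for some round $t$ and some query $\btheta$ of that round. By \eqref{eq:nu},
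\begin{align*}
\PP(H)\le\PP(\text{accept})+n^J\nu=\PP(\text{accept})+n^{-1/2}.
\end{align*}

Couple the simulation with the true interaction, using the same contexts, internal randomness and safe rewards. By the claim, the two runs coincide and no probe is played, unless $H$ occurs or a trap pays a reward of one. The latter has probability at most $Tq\le1/100$.

If no probe is played, the true regret is at least $\gamma X$, where $X\sim\mathrm{Bin}(T,\mu)$ counts the rounds with $\bv_t\in I^k$. By Chebyshev's and Markov's inequalities, the probability that no probe is played is at most
\begin{align*}
\PP(X<\mu T/2)+\PP\big(\Regret(T)\ge\gamma\mu T/2\big)\le\frac4{\mu T}+\frac{2R}{\gamma\mu T}=o(1).
\end{align*}
Hence $\PP(\text{accept})\ge0.99-o(1)$, and $\NP=\RP$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:B}}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
On $\Theta_d$ we have $p_t^B\propto\max_ah_a$, where
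\begin{align*}
h_a(\btheta)=\exp\Big(-\eta\sum_{s<t}\big(r_s-\langle\btheta,\bphi(x_s,a_s)\rangle\big)^2+\lambda\langle\btheta,\bphi(x_t,a)\rangle\Big).
\end{align*}
Each $\log h_a$ is concave and $(6\eta T+\lambda)$-Lipschitz on $\Theta_d$, and $\Theta_d$ contains a ball of radius $1/(8d)$. By Lemma~\ref{lem:sampling}, we can integrate and sample each $h_a$ to any inverse-polynomial accuracy. We can therefore sample the density proportional to $\sum_ah_a$ to such accuracy. Accept a sample with probability $\max_ah_a/\sum_ah_a$, which is at least $1/K$. For exact proposals, the accepted sample has law $p_t^B$. It suffices to make $O(K\log(2/\zeta))$ attempts and to divide the permitted error among them.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}

\subsection{Proof of Lemma~\ref{lem:gadget}}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
By \eqref{eq:nu}, tests with $\bv\in I(\btheta)^k$ contribute at most $\nu$. Fix $\bv\notin I(\btheta)^k$. By \eqref{eq:violated}, there is $\ell_0\in\cL(\bv)$ with $\ell_0(\btheta)\ge\theta_0/2$.

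Suppose first that $\theta_0+4M\ell(\btheta)\ge0$ for all $\ell\in\cL$. Adding this inequality for the forms $\theta_1$ and $\theta_0-\theta_1$ gives $\theta_0\ge0$. The weights in $Y$ are at least $1$ and sum to at most $M$, so
\begin{align*}
Y(\btheta)\ge\frac{\theta_0}2-M\cdot\frac{\theta_0}{4M}=\frac{\theta_0}4.
\end{align*}
The probe has a nonpositive score and is not selected.

Suppose now that $\theta_0+4M\ell(\btheta)<0$ for some $\ell$. The trap is selected in the corresponding guard context, so a trap is selected with probability at least $1/(4n)$. Tests have probability $1/2$. It thus suffices to show that, given $\bv$, the probe is selected with probability at most $W^{-(K-2)}$.

This is trivial for $K=2$. For $K\ge3$, selecting the probe requires
\begin{align*}
4K\sum_{i=1}^{K-2}Y_i(\btheta)<\theta_0\qquad\text{and}\qquad4KY_i(\btheta)\ge-\theta_0\ \text{ for all }i.
\end{align*}
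These inequalities force $\theta_0>0$ and $-\theta_0\le4KY_i(\btheta)<(K-2)\theta_0$. So each $Y_i(\btheta)$ must lie in a fixed interval of length less than $\theta_0/4$. Changing $w_{i,\ell_0}$ by one changes $Y_i(\btheta)$ by at least $\theta_0/2$. Given the other weights, at most one of its $W$ values puts $Y_i(\btheta)$ in the interval. Independence over $i$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:simulate}}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
Let $U$ count the probes played in rounds $t\le T$ with $t<\tau$. Each trap costs regret at least $1/2-q\ge1/4$, so the expected number of traps under $\PP_I$ is at most $4R$. The context $x_t$ is independent of the past and of $\btheta_t$, and these determine the event $\{t<\tau\}$. Summing Lemma~\ref{lem:gadget} over rounds gives $\EE_I[U]\le N$.

Let $X\sim\mathrm{Bin}(T,\mu/2)$ count the tests with $\bv\in I^k$. By \eqref{eq:link}, not playing the probe in such a round costs at least $\Delta/5$. On $\{\tau>T\}$ we therefore have $X\le U+5\Regret(T)/\Delta$. Chebyshev's and Markov's inequalities give
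\begin{align*}
\PP_I(\tau>T)\le\PP_I(X<\mu T/4)+\frac{4(N+5R/\Delta)}{\mu T}\le\frac{8+4N+20R/\Delta}{\mu T}\le\frac12.
\end{align*}

Stop the interaction when $\btheta_\tau$ is output, or after round $T$ if $\tau=\infty$. The two laws of the stopped history differ only in the reward distributions of probes and traps. We bound the KL divergence from the true reward distribution to the simulated one.

For a probe with true logit $z$, it is at most the $\chi^2$ divergence $4(\sigma(z)-1/2)^2$. By \eqref{eq:link}, this is at most $\min\{1,(4KM\Delta)^2\}$. A trap has true mean at most $q$, so its divergence is at most $-\log(1-q)\le2q$. By the chain rule, the divergence between the stopped laws is at most
\begin{align*}
N\min\{1,(4KM\Delta)^2\}+2qT\le\frac1{10}+\frac1{50}<\frac18.
\end{align*}
Pinsker's inequality bounds their total variation distance by $1/4$. Hence $\PP_0(\tau\le T)\ge1/4$.
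\end{proof}

\subsection{Proof of Lemma~\ref{lem:normalizer}}

\begin{proof}[Proof of Lemma~\ref{lem:normalizer}]
Let $p_0$ be uniform on $B(0,S)$, and define
\begin{align*}
Z_t=\EE_{\btheta\sim p_0}\exp\big((L_t(\btheta_*)-L_t(\btheta))/2\big).
\end{align*}
The Hellinger affinity of Bernoulli laws with means $u,u'$ satisfies
\begin{align*}
\sqrt{uu'}+\sqrt{(1-u)(1-u')}\le\sqrt{1-(u-u')^2}\le1-(u-u')^2/2.
\end{align*}
The ratio $Z_{t+1}/Z_t$ is the $p_t$-average of the square root of the likelihood ratio of $r_t$. Averaging over $r_t$ and $a_t$ gives
\begin{align*}
\EE[Z_{t+1}\mid\cF_{t-1},x_t]\le Z_t(1-\bar e_t/2)\le Z_te^{-\bar e_t/2}.
\end{align*}
So $Z_t\exp(\frac12\sum_{s<t}\bar e_s)$ is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-\delta/3$ it is at most $3/\delta$ for all $t\le T+1$.

Let $\hat\btheta$ minimize $L_t$ on $B(0,S)$, and let $h=1/(ST)$. The set $(1-h)\hat\btheta+hB(0,S)$ has prior mass $h^d$, and its points lie within $2/T$ of $\hat\btheta$. Since $L_t$ is $T$-Lipschitz,
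\begin{align*}
\log Z_t\ge\tfrac12\big(L_t(\btheta_*)-L_t(\hat\btheta)\big)-1-d\log(ST).
\end{align*}
On the event above, we obtain for every $t\le T+1$
\begin{align*}
\tfrac12\sum_{s<t}\bar e_s+\tfrac12\big(L_t(\btheta_*)-L_t(\hat\btheta)\big)\le A.
\end{align*}
Both terms on the left are nonnegative, and the second equals $\log(\sup p_t/p_t(\btheta_*))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:distance}}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
After an affine change of coordinates, we may assume that $p=p_t$ has mean zero and identity covariance. Write $\btheta_*=b\bu$ with $b\ge0$ and $\|\bu\|_2=1$. By Cantelli's inequality, the halfspace $\{\langle\bu,\btheta\rangle\ge-1\}$ has mass at least $1/2$. Log-concavity gives
\begin{align*}
p\big((\btheta+\btheta_*)/2\big)\ge\sqrt{p(\btheta)p(\btheta_*)}\ge e^{-A/2}p(\btheta).
\end{align*}
The image of the halfspace under $\btheta\mapsto(\btheta+\btheta_*)/2$ therefore has mass at least $2^{-d-1}e^{-A/2}$. This image is $\{\langle\bu,\btheta\rangle\ge(b-1)/2\}$. By Lemma~\ref{lem:logconcave}, its mass is at most $e^{1-(b-1)/2}$. Hence $b\le A+3+2(d+1)\log2\le\rho$.
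\end{proof}

\subsection{Proof of Lemma~\ref{lem:witness}}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
We suppress $t$ and the context. Write
\begin{align*}
z_a=\langle\btheta_*,\bphi(a)\rangle,\qquad s_a=\|\bSigma^{1/2}\bphi(a)\|_2,\qquad\bpsi_a=\rho\bSigma^{1/2}\bphi(a).
\end{align*}
Here $s_a$ is the posterior standard deviation of the logit of $a$, so $s_a\le S$. The Gaussian draw is $\bar\btheta+\rho\bSigma^{1/2}\bg$ with $\bg$ standard normal. By assumption, $\btheta_*$ corresponds to a point $\bg_*$ with $\|\bg_*\|_2\le1$.

Let $V$ be the span of the differences $\bpsi_a-\bpsi_b$, and let $m=\dim V\le K-1$. If $m=0$, all actions are identical and $a^\circ=1$ works. Otherwise let $\by$ be the orthogonal projection of $\bg-\bg_*$ onto $V$. The component of $\bg-\bg_*$ orthogonal to $V$ shifts all scores equally. The greedy action is therefore the smallest maximizer of $z_a+\langle\bpsi_a,\by\rangle$. Let $V_a\subseteq V$ be the region where this maximizer is $a$. On the ball of radius $2$ in $V$, the density of $\by$ is at least $(2\pi)^{-m/2}e^{-9/2}$.

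\emph{Choice of the action.} Put $h=1/(4S\rho)$, and let
\begin{align*}
H=\{\by\in V:\|\by\|_2\le h,\ \langle\bpsi_{a^*},\by\rangle\ge0\}.
\end{align*}
Its volume is at least $\kappa_mh^m/2$, where $\kappa_m$ is the volume of the $m$-dimensional unit ball. Choose $a^\circ$ such that $H^\circ=H\cap V_{a^\circ}$ has volume at least $\kappa_mh^m/(2K)$.

\emph{Probability of the action.} If $m\le K-2$, the volume and density bounds already give probability at least a constant depending on $K$ times $h^{K-2}$.

If $m=K-1$, the vectors $\bpsi_{a^\circ}-\bpsi_b$ for $b\ne a^\circ$ form a basis of $V$. So there is a unit vector $\bu\in V$ that has positive inner product with each of them. The sets
\begin{align*}
H^\circ+3ih\bu,\qquad i=0,1,\ldots,\lfloor1/(3h)\rfloor,
\end{align*}
are disjoint, are contained in $V_{a^\circ}$, and lie in the ball of radius $2$. Their total volume is at least $\kappa_mh^{K-2}/(6K)$. In both cases, $a^\circ$ is selected with probability at least $c_K(S\rho)^{-(K-2)}$.

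\emph{Suboptimality of the action.} Write $z=z_{a^\circ}$, $s=s_{a^\circ}$, and $w=h\|\bpsi_{a^\circ}\|_2=s/(4S)\le1/4$. For any $\by\in H^\circ$,
\begin{align*}
z+w\ge z+\langle\bpsi_{a^\circ},\by\rangle\ge z_{a^*}+\langle\bpsi_{a^*},\by\rangle\ge z_{a^*}.
\end{align*}
Hence $f_*(a^*)-f_*(a^\circ)\le\Gamma:=\sigma(z+w)-\sigma(z)$. If $s=0$, we are done.

Otherwise, by Lemma~\ref{lem:logconcave}, the posterior logit $\langle\btheta,\bphi(a^\circ)\rangle$ has density at most $1/s$. It therefore lies outside $(z-w,z+w)$ with probability at least $1-2w/s\ge1/2$. Since $|(\log\sigma')'|\le1$, we have $\sigma(z)-\sigma(z-w)\ge e^{-w}\Gamma$. On that event, monotonicity gives $|f_{\btheta}(a^\circ)-f_*(a^\circ)|\ge e^{-w}\Gamma$. Consequently,
\begin{align*}
e_t(a^\circ)\ge\tfrac12e^{-1/2}\Gamma^2\ge\Gamma^2/4,
\end{align*}
which proves the lemma.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{hastad1999clique,zuckerman2007linear}]\label{lem:is}
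For every fixed $\xi\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\xi}$ from those with independence number at most $n^\xi$.
\end{lemma}

\begin{lemma}[{\citealp[Section~5]{lovasz2007geometry}}]\label{lem:logconcave}
Linear images of log-concave laws are log-concave. If a real log-concave random variable $X$ has standard deviation $s>0$, then its density is at most $1/s$, and $\PP(|X-\EE X|\ge ys)\le e^{1-y}$ for every $y\in\RR$.
\end{lemma}

\begin{lemma}[\citealp{lovasz2006fast,lovasz2007geometry}]\label{lem:sampling}
Let $C\subseteq B(0,R)\subset\RR^d$ be a convex body that contains a given ball of radius $r$. Let $u$ be convex and $L$-Lipschitz on $C$. Given a membership test for $C$ and evaluations of $u$, the following can be done in time $\poly(d,R,1/r,L,1/\zeta)$: sample the density proportional to $e^{-u}$ on $C$ within total variation distance $\zeta$, and estimate $\int_Ce^{-u}$ within a factor $1\pm\zeta$ with probability at least $1-\zeta$.
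\end{lemma}

\begin{thebibliography}{99}

\bibitem[Abeille and Lazaric(2017)]{abeille2017linear}
M. Abeille and A. Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.

\bibitem[Agarwal and Zhang(2022)]{agarwal2022model}
A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. \emph{NeurIPS}, 2022.

\bibitem[Agrawal and Goyal(2013)]{agrawal2013thompson}
S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.

\bibitem[Dani et~al.(2008)]{dani2008stochastic}
V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

\bibitem[Dann et~al.(2018)]{dann2018oracle}
C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. On oracle-efficient PAC RL with rich observations. \emph{NeurIPS}, 2018.

\bibitem[Dann et~al.(2021)]{dann2021provably}
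C. Dann, M. Mohri, T. Zhang, and J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. \emph{NeurIPS}, 2021.

\bibitem[Faury et~al.(2022)]{faury2022jointly}
L. Faury, M. Abeille, K.-S. Jun, and C. Calauz\`enes. Jointly efficient and optimal algorithms for logistic bandits. \emph{AISTATS}, 2022.

\bibitem[Foster and Krishnamurthy(2021)]{foster2021efficient}
D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. \emph{NeurIPS}, 2021.

\bibitem[Foster et~al.(2018)]{foster2018logistic}
D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. \emph{COLT}, 2018.

\bibitem[Foster et~al.(2025)]{foster2025good}
D. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. \emph{COLT}, 2025.

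\bibitem[Golowich and Moitra(2024)]{golowich2024linear}
N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. \emph{COLT}, 2024.

\bibitem[Gopalan(2026)]{gopalan2026efficient}
A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

\bibitem[Hamidi and Bayati(2020)]{hamidi2020frequentist}
N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

\bibitem[H{\aa}stad(1999)]{hastad1999clique}
J. H{\aa}stad. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Mathematica}, 182:105--142, 1999.

\bibitem[Huix et~al.(2023)]{huix2023tight}
T. Huix, M. Zhang, and A. Durmus. Tight regret and complexity bounds for Thompson sampling via Langevin Monte Carlo. \emph{AISTATS}, 2023.

\bibitem[Ishfaq et~al.(2024)]{ishfaq2024more}
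H. Ishfaq, Y. Tan, Y. Yang, Q. Lan, J. Lu, A. R. Mahmood, D. Precup, and P. Xu. More efficient randomized exploration for reinforcement learning via approximate sampling. \emph{Reinforcement Learning Conference}, 2024.

\bibitem[Kveton et~al.(2020)]{kveton2020randomized}
B. Kveton, M. Zaheer, C. Szepesv\'ari, L. Li, M. Ghavamzadeh, and C. Boutilier. Randomized exploration in generalized linear bandits. \emph{AISTATS}, 2020.

\bibitem[Li et~al.(2026)]{li2026high}
X. Li, Q. Zhao, and Q. Gu. High-probability regret bounds for feel-good Thompson sampling. arXiv:2610.19513.

\bibitem[Lov\'asz and Vempala(2006)]{lovasz2006fast}
L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. \emph{FOCS}, 2006.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007geometry}
L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.

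\bibitem[Neu et~al.(2022)]{neu2022lifting}
G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. \emph{NeurIPS}, 2022.

\bibitem[Perneczky et~al.(2026)]{perneczky2026variance}
T. Perneczky, M. Abeille, and D. Janz. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431.

\bibitem[Xu et~al.(2022)]{xu2022langevin}
P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli, and A. Anandkumar. Langevin Monte Carlo for contextual bandits. \emph{ICML}, 2022.

\bibitem[Zhang(2006)]{zhang2006entropy}
T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34:2180--2210, 2006.

\bibitem[Zhang(2022)]{zhang2022feel}
T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4:834--857, 2022.

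\bibitem[Zuckerman(2007)]{zuckerman2007linear}
D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
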